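\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Partial Least Squares with few components\\ Distribution-free guarantees for leave-one-out cross-validation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of components of a Partial Least Squares (PLS) regression is usually chosen by cross-validation. We justify the leave-one-out version of this practice for i.i.d.\ data with one response, with no assumption on their distribution or on the dimension. The loss must be bounded and quasi-convex, and the covariates may be centered but not rescaled from the data. Leave-one-out then estimates the conditional prediction error of the $k$-component fit on $n-1$ observations with mean squared error $O(k^2/\sqrt n)$. For the fit on all the observations, the same bound holds on average over $\sqrt n$ consecutive sample sizes. In both senses, cross-validation chooses among the first $o(n^{1/6})$ fits asymptotically as well as an oracle. Examples show that the rate in $n$ is optimal, that the averaging cannot be dropped, that a fixed number of folds can fail, and that leave-one-out can fail to estimate the errors of the first $n^{1/4}$ fits simultaneously. The proof combines the determinantal formula for PLS with a known bound on polynomial threshold functions.
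\end{abstract}

\begin{center}
{\bf\small Keywords}\\[4pt]
Partial Least Squares, cross-validation, algorithmic stability, orthogonal polynomials, polynomial threshold functions, prediction error.
\end{center}

\section{Introduction}
Partial Least Squares (PLS) is a standard regression method for numerous and strongly correlated covariates. It regresses the response on a few latent variables that are built from the response itself. In applications, cross-validation decides how many of them to keep and provides the error that is reported for the final model \citep{WOLD01}.

The theory of PLS mostly concerns other procedures, and it needs a model. \citet{BLG14} gave an explicit formula for the PLS residuals, and used it to bound the prediction error in a linear model with small Gaussian noise. \citet{KS11} estimated the degrees of freedom for use in information criteria. \citet{BK10} proved that kernel PLS is universally consistent with specially designed stopping rules. \citet{HR24} proved an oracle-type inequality for a discrepancy rule under Gaussian noise. Closest to our subject, \citet{LGH26} showed that leave-one-out is uniformly consistent for Krylov estimators with bounded coefficients. They assume a dimension proportional to $n$, eight moments and a bounded spectrum, and they hold the polynomial fixed when an observation is removed. PLS recomputes this polynomial, and we shall see that one observation can then change every prediction.

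The classical route to cross-validation is stability \citep{RW78,BE02}. Distribution-free stability is known for special rules, such as nearest neighbours \citep{RW78}, potential function classifiers \citep{DW79} and bagged algorithms \citep{SBW24}. We show that PLS has this property without being modified. The formula of Blaz\`ere, Loubes and Gamboa writes PLS as a quotient of determinants. The denominator can be arbitrarily small, which obstructs perturbation arguments. We use only its \emph{degree} as a polynomial in the indicators of the observations, and this degree does not depend on the dimension. To our knowledge, this gives the first distribution-free guarantee for the leave-one-out error of PLS with several components.

The paper is organized as follows. Section \ref{sec:frame} describes the setting. Section \ref{sec:ptf} relates PLS to polynomial threshold functions, and Section \ref{sec:stab} deduces its stability. Section \ref{sec:cv} contains the main theorem, its consequences and the examples that limit it. We conclude in Section \ref{sec:concl}, and the proofs are collected in Section \ref{sec:proof}.

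\section{Presentation of the framework}\label{sec:frame}
\subsection{Notation and remarks}
The covariates lie in a separable real Hilbert space $\mathcal H$. This covers $\R^p$ for every $p$, functional data and kernel PLS. We use matrix notation throughout, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants. We write
\[
W_n=\{m\in\mathbb N:\ n\le m<n+\sqrt n\}.
\]

\subsection{The regression model}
The observations $z_i=(x_i,y_i)\in\mathcal H\times\R$ are i.i.d., and $z=(x,y)$ is a further independent copy. Their law is arbitrary.

A measurable loss $\ell:\R^2\to[0,1]$ is \emph{admissible} if it is quasi-convex in the prediction, that is, if $\{u:\ell(y,u)\le s\}$ is an interval for all $y$ and $s$. Examples are $\min\{(y-u)^2,1\}$, the classification loss $\one\{yu\le0\}$ and the non-coverage loss $\one\{|y-u|>t\}$. Another is $([y]-[u])^2/4$, where $[\cdot]$ denotes clipping to $[-1,1]$.

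The prediction error of a predictor $f$ is $R(f)=\E_z\,\ell(y,f(x))$. When $f$ is fitted to the data, $R(f)$ is a random variable: it is the error of the model actually obtained.

\subsection{The PLS method}
For a finite training set $S$, with design matrix $X$ and response vector $Y$, put
\[
A=X^TX=\sum_{i\in S}x_ix_i^T,\qquad b=X^TY=\sum_{i\in S}y_ix_i .
\]
We take the characterization of \citet{HE90} as the definition of PLS:
\[
\hat\beta_k=\underset{\beta\in\mathcal K^k}{\operatorname{argmin}}\ \|Y-X\beta\|^2,\qquad
\mathcal K^k=\operatorname{span}(b,Ab,\dots,A^{k-1}b),\qquad \mathcal K^0=\{0\}.
\]
The minimizer is unique because $A$ is positive definite on the span of the $x_i$. Let $g=\max_k\dim\mathcal K^k$. For $k\ge g$, $\hat\beta_k$ is the minimum-norm least squares solution.

The PLS predictor is $x\mapsto\langle x,\hat\beta_k\rangle$. The centered version computes $\hat\beta_k$ from the centered training data and predicts $\bar y+\langle x-\bar x,\hat\beta_k\rangle$. Both predict $0$ if $S$ is empty. Scaling the covariates by their empirical standard deviations is not covered.

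Let $\hat f_{k,m}$ be the predictor fitted on $z_1,\dots,z_m$. Let $\hat f_{k,n}^{\,-i}$ be the one fitted on $z_1,\dots,z_n$ without $z_i$. The leave-one-out criterion is
\[
\CV_{k,n}=\frac1n\sum_{i=1}^n\ell\big(y_i,\hat f_{k,n}^{\,-i}(x_i)\big).
\]

\section{A connection between PLS and polynomial threshold functions}\label{sec:ptf}
\subsection{The determinantal formula}
Let $\hat\mu$ be the spectral measure of $A$ at the vector $b$, with moments $\hat m_j=\langle b,A^jb\rangle$. Write $\hat\beta_k=\hat P_k(A)b$ and $\hat Q_k(\lambda)=1-\lambda\hat P_k(\lambda)$. For $k\le g$, the normal equations say that $\hat Q_k$ is orthogonal in $L^2(\hat\mu)$ to the polynomials of degree less than $k$. Define
\[
H_k=(\hat m_{r+j+1})_{0\le r,j<k},\qquad h_k=(\hat m_r)_{0\le r<k},\qquad \Delta_k=\det H_k,
\]
with $\Delta_0=1$. Let $H_k^{(j)}$ be $H_k$ with column $j$ replaced by $h_k$. Cramer's rule gives, for $k\le g$,
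\begin{equation}\label{eq:cramer}
\hat\beta_k=\frac{\nu_k}{\Delta_k},\qquad \nu_k=\sum_{j=0}^{k-1}\det\big(H_k^{(j)}\big)\,A^jb .
\end{equation}
This is the representation used by \citet{BLG14}. They expand the denominator as
\begin{equation}\label{eq:vdm}
\Delta_k=\sum_{j_1<\dots<j_k}\ \prod_{r}\hat p_{j_r}^2\lambda_{j_r}^2\ \prod_{r<r'}(\lambda_{j_r}-\lambda_{j_{r'}})^2,
\end{equation}
where the $\lambda_j$ are the eigenvalues of $XX^T$ and the $\hat p_j$ are the coordinates of $Y$ along its eigenvectors. Thus $\Delta_k$ may collapse when two eigenvalues meet. Three of our examples exploit this.

\subsection{The order of a prediction rule}
A prediction rule assigns a predictor $\hat f_S$ to each finite family $S$ of observations, measurably and regardless of their ordering.

\begin{defn}
Let $d\ge1$. A rule has \emph{order at most $d$} if the following holds. For all observations $z_1,\dots,z_m$, every $x$ and every half-line $I\subset\R$, there is a real polynomial $P$ in $m$ variables, of degree at most $d$, such that
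\[
\hat f_S(x)\in I\iff P(\one_S)>0\qquad\text{for all }S\subset\{1,\dots,m\}.
\]
\end{defn}

The size of the coefficients of $P$ plays no role. This is why no condition on the spectrum will be needed.

\begin{prop}\label{prop:order}
PLS with $k$ components, centered or not, has order at most $2(k+1)^2$.
\end{prop}

\subsection{Link with orthogonal polynomials on the cube}
For $\omega\in\{-1,1\}^n$, let $\omega^i$ be $\omega$ with its $i$th sign reversed.

\begin{prop}\label{prop: GL}
Let $P$ be a real polynomial of degree at most $d$, where $d\geq1$. If $\omega\in\{-1,1\}^n$ and $i\in\{1,\dots,n\}$ are uniform and independent, then
\[
\Prob\big(\one\{P(\omega)>0\}\ne\one\{P(\omega^i)>0\}\big)\le 4d/\sqrt n .
\]
\end{prop}

This proposition is not ours. A bound of this order was conjectured by \citet{GL94}. \citet{KANE14} proved it for fixed $d$ up to a power of $\log n$, which would suffice for consistency when $k$ is fixed. To the best of our recollection, the bound linear in $d$ and the argument by orthogonal polynomials given below are due to \citet{OAI26}. We could not check that text, so we include a complete proof.

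\section{Stability of the predictions}\label{sec:stab}
For any rule, let $\hat f_m$ be the fit on $z_1,\dots,z_m$. Let $\hat f_m'$ be the fit after one of these observations is replaced by an independent copy. Put
\[
\gamma_m=\E\big|\ell(y,\hat f_m(x))-\ell(y,\hat f'_m(x))\big|,\qquad
\delta_m=\E\big|\ell(y,\hat f_m(x))-\ell(y,\hat f_{m-1}(x))\big| .
\]

\begin{theorem}\label{th:stab}
For a rule of order at most $d$, an admissible loss and every law of the observations,
\[
\gamma_n\le\frac{8d}{\sqrt n}\qquad\text{and}\qquad \sum_{m\in W_n}\delta_m\le Cd\qquad(n\ge1).
\]
\end{theorem}

When $d=o(\sqrt n)$, replacing an observation therefore has little effect at every sample size. Deleting one has little effect at most sample sizes. Theorem \ref{th:limits} shows that this difference is real for PLS.

\section{Bounds for cross-validation}\label{sec:cv}
\subsection{Main result}
\begin{theorem}\label{th:main}
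Consider PLS, centered or not, and an admissible loss. For every law of the observations, every $k\ge0$ and every $n\ge2$,
\begin{align}
\E\big(\CV_{k,n}-R(\hat f_{k,n-1})\big)^2&\le\frac{140\,(k+1)^2}{\sqrt n},\label{eq:a}\\
\frac1{|W_n|}\sum_{m\in W_n}\E\big(\CV_{k,m}-R(\hat f_{k,m})\big)^2&\le\frac{C(k+1)^2}{\sqrt n}.\label{eq:b}
\end{align}
For any rule of order at most $d$, the same holds with right-hand sides $70d/\sqrt n$ and $Cd/\sqrt n$.
\end{theorem}

Leave-one-out is thus consistent for $k=o(n^{1/4})$, uniformly over all dimensions and all laws. Inequality \eqref{eq:a} holds at every sample size, at the price of omitting one observation from the final fit. Inequality \eqref{eq:b} concerns the usual final fit.

\begin{rmq}
The general statement applies, for instance, to $d$ steps of gradient descent on $\|Y-X\beta\|^2$ with fixed step sizes and starting point. Its predictions are polynomials of degree at most $d$ in $\one_S$.

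For general rules the dependence on $d$ is optimal. Let the $y_i$ be fair coins, let $\ell(y,u)=\one\{u>0\}$, and for $d\le\sqrt n$ let
\[
\hat f_S=\prod_{j=1}^d\Big(\sum_{i\in S}y_i-\lfloor n/2\rfloor-j+\tfrac12\Big).
\]
For large $n$, with probability at least $cd/\sqrt n$, the sum $\sum_{i\le n}y_i-\lfloor n/2\rfloor$ lies in $\{1,\dots,d\}$. The criterion is then close to $1/2$, whereas every prediction error is $0$ or $1$.
\end{rmq}

\subsection{Choice of the number of components}
Fix a finite set $\mathcal C$ of candidate numbers of components, and put
\[
\varepsilon_n^2=\frac1{\sqrt n}\sum_{k\in\mathcal C}(k+1)^2 .
\]
For $\mathcal C=\{0,\dots,K\}$, we have $\varepsilon_n\to0$ when $K=o(n^{1/6})$. For a geometric grid with largest element $K$, it is enough that $K=o(n^{1/4})$.

\begin{cor}\label{cor:select}
Let $\hat k$ minimize $\CV_{k,n}$ over $\mathcal C$, for an admissible loss. The following holds for every law and every $n\geq2$.
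\begin{enumerate}
\item[(i)] \emph{Oracle inequality.} We have
\[
\E\,R(\hat f_{\hat k,n-1})\le\E\min_{k\in\mathcal C}R(\hat f_{k,n-1})+24\,\varepsilon_n .
\]
\item[(ii)] \emph{Prediction intervals.} Fix $\alpha\in(0,1)$ and a finite set $\mathcal T$ of half-widths. Let $\hat t$ be the smallest $t\in\mathcal T\cup\{\infty\}$ exceeded by at most $\alpha n$ of the absolute leave-one-out residuals with $\hat k$ components. Then
\[
\E\Big(\Prob\big(|y-\hat f_{\hat k,n-1}(x)|>\hat t\ \big|\ z_1,\dots,z_n\big)-\alpha\Big)_+\le12\sqrt{|\mathcal T|}\,\varepsilon_n .
\]
\end{enumerate}
For the fit on all the observations, both statements hold on average over the sample sizes in $W_n$, with other absolute constants.
\end{cor}

The oracle in (i) knows the true error of each fitted model. The coverage in (ii) is conditional on the data and allows for the selection of $\hat k$.

\begin{cor}\label{cor:univ}
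Fix a law with $\E\|x\|^2<\infty$ and $|y|\le1$. Use uncentered PLS, the loss $([y]-[u])^2/4$ and $\mathcal C=\{0,\dots,K_n\}$, where $K_n\to\infty$ and $K_n=o(n^{1/6})$. Then
\[
\limsup_{n\to\infty}\E\big(y-[\hat f_{\hat k,n-1}(x)]\big)^2\le\inf_{\beta\in\mathcal H}\E(y-\langle x,\beta\rangle)^2 .
\]
\end{cor}

With a bounded universal kernel, the right-hand side is the Bayes risk. This recovers universal consistency, first proved by \citet{BK10}, for the selection rule used in practice.

\begin{rmq}
The untruncated squared loss needs one moment. Let $e=y-\hat f_{k,n-1}(x)$, and let $\mathrm{PRESS}$ be the mean of the squared leave-one-out residuals. Apply \eqref{eq:a} to the loss $\min\{(y-u)^2/T,1\}$, use $(e^2-T)_+\le e^4/(4T)$, and optimize over $T$. This gives
\[
\E\big|\mathrm{PRESS}-\E(e^2\mid z_1,\dots,z_n)\big|\le5\,(\E e^4)^{1/2}(k+1)^{1/2}n^{-1/8}.
\]
\end{rmq}

\subsection{Limits of cross-validation}
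\begin{theorem}\label{th:limits}
Consider uncentered PLS. Use the loss $\min\{(y-u)^2,1\}$ in (i)--(iii) and the loss $\one\{u>y\}$ in (iv). In each case, for all large $n$, there is a law in finite dimension, depending on $n$, with the stated property.
\begin{enumerate}
\item[(i)] \emph{The rate is optimal.} For $k=2$, the left-hand side of \eqref{eq:b} is at least $c/\sqrt n$. So is that of \eqref{eq:a} if $n$ is odd.
\item[(ii)] \emph{Exceptional sample sizes exist.} With probability at least $1/3$, $R(\hat f_{2,n})=0$ and $\CV_{2,n}\ge1/2$.
\item[(iii)] \emph{A fixed number of folds can fail.} Fix $V\ge2$ and a sufficiently large constant $K=K(V)$. Let $\tilde k$ be the smallest minimizer over $\{1,\dots,K\}$ of the $V$-fold criterion, with fixed folds whose sizes differ by at most one. For every sample size $m\in[n,2n]$, with probability at least $0.99$,
\[
R(\hat f_{K,m})=0\qquad\text{and}\qquad R(\hat f_{\tilde k,m})\ge1/3 .
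\]
\item[(iv)] \emph{The number of components must be restricted.} For every $m\in W_n$,
\[
\Prob\Big(\max_{k\le n^{1/4}}\big|\CV_{k,m}-R(\hat f_{k,m})\big|\ge\tfrac13\Big)\ge c .
\]
\end{enumerate}
\end{theorem}

Parts (i)--(iii) occur in noiseless linear models of bounded dimension. In (iii), every training set misses some rare observation, and the full sample needs more components than any of them. Part (iv) concerns the estimation of the errors; it does not say that the selected model is poor.

\section{Conclusion}\label{sec:concl}
The explicit formula for the PLS residuals shows that PLS with $k$ components is a rule of order $O(k^2)$ in every dimension. For bounded quasi-convex losses, this is enough to justify leave-one-out cross-validation under every distribution, for the fit on $n-1$ observations and at most sample sizes for the full fit.

Our constants are too large to give numerical guarantees in small samples. We have also not found the exact range of validity. The errors of the first $K$ fits are estimated simultaneously when $K=o(n^{1/6})$, and need not be when $K$ reaches $n^{1/4}$. The critical exponent between $1/6$ and $1/4$ remains open.

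\section{Proof}\label{sec:proof}
\subsection{Proof of Proposition \ref{prop:order}}
Fix the observations, $x$ and $I$, and let $s=\one_S$. There are finitely many sets $S$. After moving its endpoint slightly, we may therefore assume that $I=(t,\infty)$ or $I=(-\infty,t)$, and that no $k$-component prediction equals $t$. It suffices to find a polynomial with the sign of $\hat f_S(x)-t$.

Consider first uncentered PLS. Both $A$ and $b$ are linear in $s$, so $\hat m_r$ has degree at most $r+2$. Every term of $\Delta_j$ has degree at most
\[
\sum_{r=0}^{j-1}\big(r+\pi(r)+3\big)=j(j+2),
\]
where $\pi$ is the corresponding permutation. Replacing column $r$ by $h_j$ lowers this bound by $r+1$, and $A^rb$ has degree at most $r+1$. Hence $\nu_j$ also has degree at most $j(j+2)$, and so does
\[
F_j=\langle x,\nu_j\rangle-t\Delta_j .
\]

For $j\le g$ we have $\Delta_j>0$ and $F_j=\Delta_j(\langle x,\hat\beta_j\rangle-t)$. For $j>g$ the matrix $H_j$ is singular. Moreover $b=A\hat\beta_g$ with $\hat\beta_g\in\mathcal K^j$, so $h_j$ lies in the range of $H_j$. All the determinants in \eqref{eq:cramer} then vanish, and $F_j=0$.

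Thus, for every $S$, the last nonzero term of $F_0,\dots,F_k$ has index $\min(k,g)$ and has the sign of $\hat f_S(x)-t$. For $\Lambda$ large enough, the polynomial
\[
P=-t+\sum_{j=0}^k\Lambda^{j+1}F_j
\]
has this sign for all $S$ at once.

For centered PLS, multiply the centered $A$ and $b$ by $|S|$. This does not change $\hat\beta_j$, and makes both quadratic in $s$. Now $\Delta_j$ and $\nu_j$ have degree at most $2j(j+2)$. Take
\[
F_j=\Delta_j\sum_is_i(y_i-t)+\Big\langle\sum_is_i(x-x_i),\nu_j\Big\rangle .
\]
For nonempty $S$, this equals $|S|\Delta_j(\bar y+\langle x-\bar x,\hat\beta_j\rangle-t)$ if $j\le g$, and $0$ otherwise. For empty $S$ every $F_j$ vanishes, and $P=-t$ has the right sign. The degree of $P$ is at most $2k(k+2)+1\le2(k+1)^2$. \qed

\subsection{Proof of Proposition \ref{prop: GL}}
Subtracting a small positive constant, we may assume that $P$ has no zero on the cube. Equip the real functions on the cube with the Euclidean inner product, and let
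\[
E_j=\{|P|^{1/2}q:\ \deg q\le j\},\qquad E_{-1}=\{0\}.
\]
Let $\Pi_j$ be the orthogonal projector onto $E_j\ominus E_{j-1}$. Its rank is $\binom nj$. Put
\[
M=\sum_{j=0}^n(j-n/2)\,\Pi_j ,
\]
and let $\Sigma_r$ be the sum of the $M_{\omega\omega'}^2$ over the ordered pairs at Hamming distance $r$. Then $\sum_r\Sigma_r=\|M\|_F^2=2^nn/4$.

\medskip\noindent\emph{Step 1: the entries of $M$ on the edges.}
Let $Z$ be multiplication by $\omega_i$. It is symmetric and maps $E_j$ into $E_{j+1}$. Hence $\Pi_lZ\Pi_j=0$ when $|j-l|>1$. With the unitary matrix $U=\sum_j\mathrm i^{\,j}\Pi_j$, where $\mathrm i^2=-1$, this gives
\[
MZ-ZM=\frac1{2\mathrm i}\,(UZU^*-U^*ZU).
\]
The commutator therefore has operator norm at most $1$. Its entries are $M_{\omega\omega'}(\omega_i'-\omega_i)$, so
\begin{equation}\label{eq:row}
\sum_{\omega':\,\omega'_i\ne\omega_i}M_{\omega\omega'}^2\le\frac14\qquad\text{for all }\omega,i .
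\end{equation}
Summing over $\omega$ and $i$ yields $\sum_rr\Sigma_r\le\sum_r\Sigma_r$. Hence $\sum_{r\ge2}\Sigma_r\le\Sigma_0$, and
\begin{equation}\label{eq:deficit}
\sum_{\omega,i}\Big(\frac14-M_{\omega\omega^i}^2\Big)=\Sigma_0+\sum_{r\ge2}\Sigma_r\le2\Sigma_0 .
\end{equation}
By \eqref{eq:row}, every term on the left is nonnegative.

\medskip\noindent\emph{Step 2: an approximate anticommutation.}
Let $F$ be multiplication by $\phi(\omega)=\operatorname{sign}P(\omega)\prod_i\omega_i$. A polynomial of degree less than $n$ is orthogonal to $\prod_i\omega_i$. Therefore $\Pi_jF\Pi_l=0$ when $j+l+d<n$.

Let $(J,J')$ take the value $(j,l)$ with probability $2^{-n}\|\Pi_jF\Pi_l\|_F^2$. Since $F$ is orthogonal, both marginals are binomial $(n,1/2)$. The variable $T=J+J'-n$ satisfies
\[
T\ge-d,\qquad \E T=0,\qquad \|MF+FM\|_F^2=2^n\,\E T^2 .
\]
For $u\ge v$ we have $(u-v)^2\le2(u|u|-v|v|)$. Apply this with $u=J-n/2+d/2$ and $v=n/2-J'-d/2$. As $n/2-J'$ has the law of $J-n/2$,
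\[
\E T^2+d^2=\E(T+d)^2\le4\,\E\int_{-d/2}^{d/2}|J-n/2+s|\,ds\le2d\sqrt n+d^2 .
\]
Thus $\|MF+FM\|_F^2\le2^{n+1}d\sqrt n$.

\medskip\noindent\emph{Step 3: counting.}
Let $\mathcal E$ be the set of pairs $(\omega,i)$ at which $P$ changes sign, and let $\Sigma_{\mathcal E}=\sum_{\mathcal E}M_{\omega\omega^i}^2$. On $\mathcal E$ we have $\phi(\omega)=\phi(\omega^i)$. The entries of $MF+FM$ are $M_{\omega\omega'}(\phi(\omega)+\phi(\omega'))$, so Step 2 gives
\[
4(\Sigma_0+\Sigma_{\mathcal E})\le2^{n+1}d\sqrt n .
\]
By \eqref{eq:deficit}, $|\mathcal E|/4\le\Sigma_{\mathcal E}+2\Sigma_0\le2^nd\sqrt n$. Dividing by $n2^n$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:stab}}
Fix a finite list of observations and a test point $z$. Suppose that the indicator of a training set $S(\omega)$ is an affine function of $\omega\in\{-1,1\}^N$. For each $s$, the interval $I_s=\{u:\ell(y,u)\le s\}$ is an intersection of at most two half-lines. Also
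\[
|\ell(y,u)-\ell(y,u')|=\int_0^1|\one_{I_s}(u)-\one_{I_s}(u')|\,ds .
\]
The definition of the order and Proposition \ref{prop: GL} give
\begin{equation}\label{eq:cond}
\E_{\omega,i}\big|\ell(y,\hat f_{S(\omega)}(x))-\ell(y,\hat f_{S(\omega^i)}(x))\big|\le8d/\sqrt N .
\end{equation}

For the first bound, draw $n$ independent pairs of i.i.d.\ observations. Let $\omega_i$ choose which member of pair $i$ belongs to $S(\omega)$. The expectation of the left-hand side of \eqref{eq:cond} is then $\gamma_n$, and $N=n$.

For the second bound, draw $N=2n-1$ observations and let $S(\omega)=\{i:\omega_i=1\}$. The sets $S(\omega)$ and $S(\omega^i)$ are nested. Their sizes are $B$ and $B+1$, where $B$ is binomial $(2n-2,1/2)$. Taking expectations in \eqref{eq:cond} gives
\[
\sum_m\Prob(B=m-1)\,\delta_m\le8d/\sqrt n .
\]
By Stirling's formula, $\Prob(B=m-1)\ge c/\sqrt n$ for every $m\in W_n$. \qed

\subsection{Proof of Theorem \ref{th:main}}
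By Proposition \ref{prop:order}, it is enough to treat a rule of order at most $d$. We follow the second moment argument of \citet{RW78}. Drop the index $k$, and put
\[
R_i=R(\hat f_n^{\,-i}),\qquad \bar R=\frac1n\sum_iR_i,\qquad \xi_i=\ell\big(y_i,\hat f_n^{\,-i}(x_i)\big)-R_i .
\]
Then $|\xi_i|\le1$ and $\E\xi_i^2\le1/4$. Moreover $\xi_i$ has mean zero given the observations other than $z_i$.

For $i\ne j$, let $\xi_i'$ be $\xi_i$ computed with an independent copy in place of $z_j$. It does not depend on $z_j$, so $\E\xi_i'\xi_j=0$. Therefore
\[
\E\xi_i\xi_j\le\E|\xi_i-\xi_i'|\le2\gamma_{n-1},
\qquad\text{and}\qquad
\E(\CV_n-\bar R)^2\le\frac1{4n}+2\gamma_{n-1}.
\]
Two leave-one-out training sets differ by one replacement. By convexity,
\[
\E(\bar R-R_n)^2\le\max_i\E|R_i-R_n|\le\gamma_{n-1}.
\]
Since $R_n=R(\hat f_{n-1})$, Theorem \ref{th:stab} gives
\[
\E\big(\CV_n-R(\hat f_{n-1})\big)^2\le\frac1{2n}+\frac{48d}{\sqrt{n-1}}\le\frac{70d}{\sqrt n}.
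\]
Finally $\E(R(\hat f_m)-R(\hat f_{m-1}))^2\le\delta_m$, so
\[
\E\big(\CV_m-R(\hat f_m)\big)^2\le\frac{140d}{\sqrt m}+2\delta_m .
\]
Average over $W_n$, using Theorem \ref{th:stab} and $|W_n|\ge\sqrt n$. \qed

\subsection{Proof of Corollaries \ref{cor:select} and \ref{cor:univ}}
Let $\Gamma=\max_{k\in\mathcal C}|\CV_{k,n}-R(\hat f_{k,n-1})|$. Summing \eqref{eq:a} over $\mathcal C$ gives $\E\Gamma\le12\varepsilon_n$. The error of the selected fit exceeds the minimum by at most $2\Gamma$, which proves (i). For (ii), take the maximum also over the losses $\one\{|y-u|>t\}$ with $t\in\mathcal T$. The averaged statements follow in the same way from \eqref{eq:b} and Jensen's inequality.

For Corollary \ref{cor:univ}, define $T:\mathcal H\to L^2$ by $T\beta=\langle x,\beta\rangle$. The case $T=0$ is trivial. Let $\beta_k$ minimize $\|y-T\beta\|$ over the $k$th Krylov space of $(T^*T,T^*y)$. Let $g_\infty\le\infty$ be the supremum of the dimensions of these spaces. By the spectral theorem,
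\[
\|y-T\beta_k\|\le\big\|(I-TT^*/\|T\|^2)^ky\big\|\longrightarrow\inf_\beta\|y-T\beta\|\qquad(k\to\infty).
\]
The infimum is therefore approached by the $\beta_k$ with $k\le g_\infty$.

Fix such a $k$. The operator $T$ is injective on the range of $T^*$, so the population version of $H_k$ is positive definite. By the law of large numbers, $A/n\to T^*T$ and $b/n\to T^*y$ almost surely in norm. Hence $\hat\beta_k\to\beta_k$ by \eqref{eq:cramer}. Clipping can only reduce the error. Bounded convergence and Corollary \ref{cor:select}(i) thus bound the upper limit by $\|y-T\beta_k\|^2$. \qed

\subsection{Proof of Theorem \ref{th:limits}, parts (i)--(iii)}
Let $e_0,\dots,e_r$ be orthonormal, and fix $a_0=0$ and $a_1,\dots,a_r>0$. Let $\zeta$ be uniform on $[-2,-1]\cup[1,2]$, and let $J\in\{0,\dots,r\}$ be an independent label. For a large number $L$, put
\[
x=\zeta e_0+\sqrt{La_J}\,e_J,\qquad y=\zeta .
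\]
In a training set, let $N_j$ be the number of observations with label $j$. Let $D$ be the number of distinct nonzero values among the $a_jN_j$.

\begin{lemma}\label{lem:cells}
The following holds almost surely for training sets with more than $r$ observations. If $k>D$, then $\hat\beta_k=e_0$ and every prediction is exact. If $k\le D$, then as $L\to\infty$ the prediction converges to a limit that depends on the test point only through its label. For $k=D$ and a label $j\ge1$ with $N_j>0$, this limit is the mean of the training responses with label $j$.
\end{lemma}

\begin{proof}
Let $\one_j$ be the indicator vector of label $j$, and let $B=\sum_ja_j\one_j\one_j^T$. Then $XX^T=LB+YY^T$. The matrix $B$ has $D$ distinct nonzero eigenvalues. Almost surely, $Y$ has a nonzero projection on each of the corresponding eigenspaces and does not lie in the range of $B$.

These $D$ projections and $Y$ span an invariant subspace of $XX^T$, so $g\le D+1$. The nonzero columns of $X$ are linearly independent, so the minimum-norm least squares solution is $e_0$. This proves the first claim.

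Let $k\le D$ and $B_L=XX^T/L$, so that $B_L\to B$. We have $\hat\beta_k=X^Tq_L(B_L)Y/L$, where $q_L$ minimizes $\|Y-B_Lq(B_L)Y\|$ over the polynomials of degree less than $k$. The vectors $BY,\dots,B^kY$ are linearly independent, so $q_L$ converges to the minimizer $q_\infty$ for $B$. Since $Xx=\zeta Y+La_J\one_J$, the prediction tends to $a_J\one_J^Tq_\infty(B)Y$.

This limit is the common value of $Bq_\infty(B)Y$ on the observations with label $J$, if there are any. For $k=D$, that vector is the projection of $Y$ on the range of $B$, which consists of the means by label.
\end{proof}

When $k\le D$, the limiting prediction has error at least $1/2$. Indeed, given the label, with probability at least $1/2$ its product with $\zeta$ is nonpositive, and the loss is then $1$.

In each case below, only finitely many fits are involved for a given $n$. We choose $L$ so large that, outside an event of probability $1/n$, all the relevant criteria and errors are within $0.01$ of their limits. Also, the mean of at least $n/3$ responses is $o_\Prob(1)$, uniformly over the removal of one of them. Predicting by such a mean gives a loss $1-o_\Prob(1)$.

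\medskip\noindent\emph{(i)}
Take $r=2$, $a_1=a_2=1$, $J$ uniform on $\{1,2\}$ and $k=2$. For even $m\in W_n$, the event $N_1=N_2$ has probability at least $c/\sqrt n$. On this event $D=1$, so $R(\hat f_{2,m})=0$. Every leave-one-out set has $D=2$, so $\CV_{2,m}\ge1/2$ with conditional probability tending to one. This proves the claim about \eqref{eq:b}.

For odd $n$, consider the event that the first $n-1$ labels are tied. Then $R(\hat f_{2,n-1})=0$. The $(n-1)/2$ leave-one-out sets that omit a minority label have $D=2$. So $\CV_{2,n}\ge1/3$ with conditional probability tending to one.

\medskip\noindent\emph{(ii)}
Take $r=2$, $a_1=1$, $a_2=n-1$ and $\Prob(J=2)=1-\Prob(J=1)=1/n$. With probability $(1-1/n)^{n-1}\ge1/e$ we have $N_2=1$. Then $a_1N_1=a_2N_2$, so $D=1$ and $R(\hat f_{2,n})=0$. Removing any of the $n-1$ observations with label $1$ gives $D=2$. So $\CV_{2,n}\ge1/2$ with conditional probability tending to one.

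\medskip\noindent\emph{(iii)}
Take $r=K-1$, $a_j=\pi^j$ and $\Prob(J=j)=1/n$ for $1\le j\le r$. The ratios of the $a_j$ are irrational, so $D$ is the number of nonzero labels present. In particular $R(\hat f_{K,m})=0$.

The counts of the nonzero labels in the folds are asymptotically independent Poisson variables with mean $m/(nV)$, uniformly over $m\in[n,2n]$. Hence, with probability at least $1-V(1-e^{-2}/V)^r-o(1)$, each fold contains a label that occurs in no other fold. This exceeds $0.995$ when $K$ and then $n$ are large enough.

On that event, every training set has at most $D-1$ nonzero labels, where $D$ refers to the full sample. The $V$-fold criterion therefore vanishes at $k=D$. Thus $\tilde k\le D$, and $R(\hat f_{\tilde k,m})\ge1/3$. \qed

\subsection{Proof of Theorem \ref{th:limits}, part (iv)}
Put $K=\lfloor n^{1/4}/9\rfloor$ and $w=K^2$. Let $T_k$ be the Chebyshev polynomials, $T_k(\cos\theta)=\cos k\theta$.

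\medskip\noindent\emph{Step 1: many separated zeros.}
Consider the angles $\theta=\pi a/(2k)\in[\pi/3,2\pi/3]$ with $k\le K$ and $\gcd(a,2k)=1$. Each satisfies $T_k(\cos\theta)=0$. By M\"obius inversion their number is
\[
\frac13\sum_{k\le K}\varphi(2k)+O(K\log K)\ge cK^2,
\]
where $\varphi$ is Euler's function. Distinct angles differ by at least $\pi/(2K^2)$, so the points $w\cos\theta$ are more than $1$ apart.

By averaging, there is $\lambda_0\in[n/2,n/2+1]$ such that at least half of the points $\lambda_0+w\cos\theta$ lie in an interval $[\nu-3/4,\nu-1/4]$ with $\nu$ an integer. Call these integers \emph{good}; there are at least $cK^2$ of them. Write $u(\lambda)=(\lambda-\lambda_0)/w$.

Let $\nu$ be good, with associated degree $k$ and angle $\theta$. For large $n$, the angles corresponding to $u(\nu-1)$ and $u(\nu)$ lie on opposite sides of $\theta$, at distances between $1/(4w)$ and $1/w$. Hence $T_k(u(\nu-1))$ and $T_k(u(\nu))$ have opposite signs, and their absolute values are at least
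\begin{equation}\label{eq:margin}
\frac k{8w}>\frac{10k}{\sqrt n}.
\end{equation}

\medskip\noindent\emph{Step 2: the law.}
Let $e_0,\dots,e_p$ be orthonormal and let $\eta>0$. With probability $1/2$, take $(x,y)=(e_0,\eta)$. Otherwise take
\[
(x,y)=\big(\sqrt\lambda\,e_J,\ 1/\sqrt\lambda\big),
\]
where $J$ is uniform on $\{1,\dots,p\}$ and, independently, $u(\lambda)$ has the arcsine law on $[-1,1]$.

Fix $m\in W_n$, and let $N$ be the number of observations of the first kind. Take $p=n^4$. Outside an event of probability $O(n^{-2})$, the labels $J$ in the sample are distinct, and we work on this event. Then
\[
\hat\mu=\sum_{\text{second kind}}\delta_{\lambda_i}+N^2\eta^2\delta_N ,
\]
and the residual at $(e_0,\eta)$ is $\eta\,\hat Q_k(N)$. A point of the second kind with a new label is predicted by $0$, and so has loss $0$.

Suppose that $m-N\ge n/3$. Let $Q_k$ be the orthogonal polynomial of degree $k$ for $\sum\delta_{\lambda_i}$, normalized by $Q_k(0)=1$. By \eqref{eq:cramer}, $\hat Q_k\to Q_k$ as $\eta\to0$. The limit is the same for the full fit and for the fits that omit a point of the first kind. Hence, whenever $Q_k(N-1)Q_k(N)\ne0$, for small $\eta$ we have
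\begin{equation}\label{eq:signs}
\CV_{k,m}=\frac Nm\,\one\{Q_k(N-1)<0\},\qquad R(\hat f_{k,m})=\frac12\,\one\{Q_k(N)<0\}+O(m/p).
\end{equation}

\medskip\noindent\emph{Step 3: the empirical polynomial.}
Each good integer is within $2\sqrt n$ of $m/2$. Thus $N$ is good with probability at least $cK^2/\sqrt n$, which is bounded below by a positive constant. Condition on a good value of $N$, with associated degree $k$. Then $m-N\ge n/3$ for large $n$.

Let $\psi=(1,\sqrt2T_1,\dots,\sqrt2T_{k-1})^T$, an orthonormal system for the arcsine law. Let $G$ and $v$ be the empirical means of $\psi\psi^T$ and $\psi T_k$ at the points $u(\lambda_i)$. Then $Q_k$ is a nonzero multiple of $q\circ u$, where $q=T_k-\psi^TG^{-1}v$. We have
\[
\E\|G-I\|_F^2\le12k^2/n,\qquad \E\|v\|^2\le3k/n .
\]
For large $n$, Markov's inequality gives $\|G^{-1}\|\le2$ and $\|v\|\le2\sqrt{3k/n}$ with probability at least $1/2$. On this event,
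\[
\sup_{[-1,1]}|q-T_k|\le\sqrt{2k}\cdot4\sqrt{3k/n}<\frac{10k}{\sqrt n}.
\]
By \eqref{eq:margin}, $Q_k(N-1)$ and $Q_k(N)$ then have opposite signs. The two quantities in \eqref{eq:signs} differ by $1/2+o(1)$.

Finally choose $\eta$ so small that, for each of the finitely many $m\in W_n$, \eqref{eq:signs} holds on this event outside a set of probability $1/n$. \qed

\begin{thebibliography}{}
\bibitem[Blanchard and Kr\"amer, 2010]{BK10}
Blanchard, G. and Kr\"amer, N. (2010). Kernel partial least squares is universally consistent. In {\em Proceedings of AISTATS}. arXiv:0902.4380.

\bibitem[Blaz\`ere et~al., 2014]{BLG14}
Blaz\`ere, M., Loubes, J.-M., and Gamboa, F. (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

\bibitem[Bousquet and Elisseeff, 2002]{BE02}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. {\em Journal of Machine Learning Research}, 2:499--526.

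\bibitem[Devroye and Wagner, 1979]{DW79}
Devroye, L. and Wagner, T.~J. (1979). Distribution-free performance bounds for potential function rules. {\em IEEE Transactions on Information Theory}, 25(5):601--604.

\bibitem[Gotsman and Linial, 1994]{GL94}
Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. {\em Combinatorica}, 14(1):35--50.

\bibitem[Helland, 1990]{HE90}
Helland, I.~S. (1990). Partial least squares regression and statistical models. {\em Scandinavian Journal of Statistics}, 17:97--114.

\bibitem[Hucker and Rei\ss, 2024]{HR24}
Hucker, L. and Rei\ss, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

\bibitem[Kane, 2014]{KANE14}
Kane, D.~M. (2014). The correct exponent for the Gotsman--Linial conjecture. {\em Computational Complexity}, 23(2):151--175.

\bibitem[Kr\"amer and Sugiyama, 2011]{KS11}
Kr\"amer, N. and Sugiyama, M. (2011). The degrees of freedom of partial least squares regression. {\em Journal of the American Statistical Association}, 106(494):697--705.

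\bibitem[Lu et~al., 2026]{LGH26}
Lu, T., Goodhill, G.~J., and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

\bibitem[OpenAI, 2026]{OAI26}
OpenAI (2026). Preprint on the average sensitivity of polynomial threshold functions. Cited from memory.

\bibitem[Rogers and Wagner, 1978]{RW78}
Rogers, W.~H. and Wagner, T.~J. (1978). A finite sample distribution-free performance bound for local discrimination rules. {\em The Annals of Statistics}, 6(3):506--514.

\bibitem[Soloff et~al., 2024]{SBW24}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024). Bagging provides assumption-free stability. {\em Journal of Machine Learning Research}, 25(131):1--35.

\bibitem[Wold et~al., 2001]{WOLD01}
Wold, S., Sj\"ostr\"om, M., and Eriksson, L. (2001). PLS-regression: a basic tool of chemometrics. {\em Chemometrics and Intelligent Laboratory Systems}, 58(2):109--130.
\end{thebibliography}

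\end{document}
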